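# A SHORT CONVERGENCE PROOF FOR THE PERTURBED PROXIMAL POINT ALGORITHM WITH NONQUADRATIC KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a maximal monotone operator with a zero in a real Hilbert space. M. Brohe and P. Tossings proved that the inexact Bregman proximal point algorithm converges weakly to a zero of $T$ when $T$ is replaced at step $n$ by a maximal monotone approximation $T^n$. Their kernel is strongly convex, has a Lipschitz and weakly continuous gradient, and satisfies suitable domain conditions. The steps are bounded away from zero, and both the errors and the step-weighted variational distances from $T^n$ to $T$ are summable.

We give a short, self-contained proof of this theorem, based on a single monotonicity inequality. The proof also removes their restriction linking the steps to the Lipschitz constant, and it needs the summability condition on the resolvents only pointwise.

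2000 *Mathematics Subject Classification:* 47H05, 47J25.

*Key words:* Proximal point algorithm, Bregman functions, generalized resolvent operator, variational convergence.

**1. Introduction and preliminaries.** Throughout, $H$ is a real Hilbert space and $T$ is a maximal monotone operator on $H$. We consider the problem

$$\text{(P)}\qquad \text{find } z\in H \text{ such that } 0\in Tz .$$

By G. J. Minty's theorem [10], if $A$ is maximal monotone and $\mu>0$, the resolvent $J^A_\mu=(I+\mu A)^{-1}$ is single-valued, nonexpansive and defined on all of $H$. This is the only result on monotone operators that we take for granted.

R. T. Rockafellar [14] solved (P) by iterating resolvents of $T$, computed up to summable errors. B. Lemaire [9], for subdifferentials, and P. Tossings [16], in general, allowed the operator to change at each step. In [16], the distance from the current operator $T^n$ to $T$ is measured by the *variational metric*

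$$\delta_{\mu,\rho}(T^n,T)=\sup_{\|w\|\le\rho}\big\|J^{T^n}_\mu w-J^T_\mu w\big\| .$$

In another direction, J. Eckstein [6, 7] studied exact and inexact iterations, in finite dimension, in which the identity is replaced by the gradient of a convex kernel $h$ on an open convex set $S$. The resolvent then becomes

$$J^{h,T}_\lambda=(\nabla h+\lambda T)^{-1}\nabla h .$$

M. Brohe and P. Tossings [3] combined the two extensions in the rule

$$\text{(PPRh)}\qquad x_0\in S,\qquad x_n=J^{h,T^n}_{\lambda_n}x_{n-1}+e_n\in S,\quad \forall\, n\in\mathbb N^* .$$

Their main result [3, Theorem 19], restated as Corollary 5 below, gives the weak convergence of $(x_n)$ to a solution of (P). It holds under the Convention of Section 2, for steps bounded away from zero, summable errors and summable $\lambda_n\delta_{\mu,\rho}(T^n,T)$.

Their proof, the only one we know, has four stages. They settle the case $T^n=T$, and they compare $\delta_{\mu,\rho}$ with a second metric built on the generalized resolvents. They then bound the iterates by estimating ten inner products with individually chosen weights. Finally, they apply the first stage to an auxiliary sequence.

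Our purpose is to show that these stages can be bypassed. The classical resolvent moves each point of the graph of $T$ to a nearby point of the graph of $T^n$. We test the monotonicity of $T^n$ directly against that point. The result is the inequality of the exact, nonperturbed algorithm, with one summable vector added to each factor (Lemma 3). Applied at a zero of $T$, it gives one scalar recursion, from which all the required estimates follow. Applied at an arbitrary point of the graph, it identifies the weak cluster points. No generalized resolvent is ever estimated.

The individual tools are classical.

- Moving between graphs by means of resolvents is the usual link between graph convergence and resolvent convergence (H. Attouch [1]).
- Comparing the iterates with approximations of a solution drawn from the perturbed problems is a known device for variational inequalities; see G. Salmon, V. H. Nguyen and J.-J. Strodiot [15].
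- The three parts of our convergence proof follow Z. Opial's scheme [12] in its Bregman form, as in [2], [3, Theorem 16], [4, Theorem 2.8] and [11].
- The infinite product in the first part is the usual way of handling recursions such as those in B. Polyak [13].

Apart from [3], the closest work we know is that of A. Kaplan and R. Tichatschke [8]. They also couple Bregman-type distances with successive approximation of the data, but they approximate the operator through its enlargements. The contribution of this note is to reduce the theorem of [3] to Lemma 3 and the recursion (9). We do not revisit the rate estimates that [3] obtains under further hypotheses.

Section 2 fixes the assumptions and the elementary properties of the kernel. Section 3 contains the convergence proof. The appendix checks that the generalized resolvents are well defined.

**2. Pseudo-metric and generalized resolvent operator.** We work in the setting of [3].

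**Convention.** *The set $S\subset H$ is nonempty, open and convex. The function $h:\overline S\to\mathbb R$ is strongly convex with constant $\alpha>0$, that is,*

$$h(\theta a+(1-\theta)b)\le\theta h(a)+(1-\theta)h(b)-\frac\alpha2\,\theta(1-\theta)\|a-b\|^2$$

*for all $a,b\in\overline S$ and $\theta\in[0,1]$. It is Gateaux differentiable on $S$, and $\nabla h$ is Lipschitz continuous there with constant $M>0$. The gradient is also weakly continuous, which we need only for sequences: if $a_k,a\in S$ and $a_k\rightharpoonup a$, then $\nabla h(a_k)\rightharpoonup\nabla h(a)$.*

*The operators $T$ and $T^n$ $(n\in\mathbb N^*)$ are maximal monotone, the domain $D(T)$ lies in $S$, and for each $n$ one of the following holds:*

(a) $S=H$;

(b) $S\cap D(T^n)\neq\emptyset$ *and* $\nabla h(S)=H$;

(c) $D(T^n)\subset S$.

**2.1. The pseudo-metric.** For $a,b\in S$, put

$$D_h(a,b)=h(a)-h(b)-\langle\nabla h(b),a-b\rangle .$$

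The following facts are standard; (2) is the three-point identity of G. Chen and M. Teboulle [5].

**Lemma 1.** *For all $a,b,z\in S$,*

$$D_h(a,b)\ge\frac\alpha2\|a-b\|^2, \tag{1}$$

$$D_h(z,a)+D_h(a,b)-D_h(z,b)=\langle\nabla h(a)-\nabla h(b),a-z\rangle, \tag{2}$$

$$\langle\nabla h(a)-\nabla h(b),a-b\rangle\ge\alpha\|a-b\|^2. \tag{3}$$

P r o o f. For (1), subtract $h(b)$ from both sides of the strong convexity inequality, divide by $\theta$ and let $\theta\downarrow0$. For (2), expand the left-hand side. For (3), take $z=b$ in (2) and use (1) twice. $\square$

**2.2. The generalized resolvent.**

**Proposition 2.** *For $n\in\mathbb N^*$, $\lambda>0$ and $x\in S$, exactly one point $u\in S$ satisfies $\nabla h(x)-\nabla h(u)\in\lambda T^nu$.*

This point is $J^{h,T^n}_\lambda x$. The proposition serves only to give a meaning to (PPRh), and it is proved in the appendix. All that we use about the rule is that $x_n$ and $x_n-e_n$ belong to $S$ and that

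$$\nabla h(x_{n-1})-\nabla h(x_n-e_n)\in\lambda_nT^n(x_n-e_n),\quad\forall\, n\in\mathbb N^*. \tag{4}$$

**3. Convergence of the perturbed algorithm.** Let $(x_n)$ be generated by (PPRh). We make the following assumptions, in which $\lambda^*$ and $\mu$ are any two positive numbers:

(i) $\lambda_n\ge\lambda^*,\quad\forall\, n\in\mathbb N^*$;

(ii) $\displaystyle\sum_{n=1}^{+\infty}\|e_n\|<+\infty$;

(iii) $\displaystyle\sum_{n=1}^{+\infty}\lambda_n\big\|J^{T^n}_\mu w-J^T_\mu w\big\|<+\infty,\quad\forall\, w\in H$.

**Lemma 3.** *Assume* (i)–(iii) *and let $y^*\in Ty$. There are sequences $(r_n)$ and $(s_n)$ in $H$, with $\sum(\|r_n\|+\|s_n\|)<+\infty$, such that*

$$\big\langle\nabla h(x_{n-1})-\nabla h(x_n)-\lambda_ny^*+r_n,\;x_n-y+s_n\big\rangle\ge0,\quad\forall\, n\in\mathbb N^*. \tag{5}$$

P r o o f. Put $w=y+\mu y^*$, so that $J^T_\mu w=y$, and let $a_n=y-J^{T^n}_\mu w$. By (iii), $\sum\lambda_n\|a_n\|<+\infty$, and then $\sum\|a_n\|<+\infty$ by (i). The equality $J^{T^n}_\mu w=y-a_n$ means that

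$$y^*+\frac{a_n}{\mu}\in T^n(y-a_n). \tag{6}$$

The monotonicity of $\lambda_nT^n$, applied to (4) and (6), gives

$$\Big\langle\nabla h(x_{n-1})-\nabla h(x_n-e_n)-\lambda_ny^*-\frac{\lambda_n}{\mu}a_n,\;x_n-e_n-y+a_n\Big\rangle\ge0 .$$

This is (5) with

$$r_n=\nabla h(x_n)-\nabla h(x_n-e_n)-\frac{\lambda_n}{\mu}a_n,\qquad s_n=a_n-e_n .$$

Both sequences are absolutely summable, by (ii) and the bound $\|r_n\|\le M\|e_n\|+\lambda_n\|a_n\|/\mu$. $\square$

**Theorem 4.** *Under the Convention, suppose that* (P) *has a solution and that* (i)–(iii) *hold. Then $(x_n)$ converges weakly to a solution of* (P)*, and $\|x_n-x_{n-1}\|\to0$.*

P r o o f. Every solution of (P) lies in $D(T)$, hence in $S$. We proceed in three parts.

$\boxed{1}$ *For each solution $z$, the sequence $(D_h(z,x_n))$ converges. Moreover, $(x_n)$ is bounded and $\|x_n-x_{n-1}\|\to0$.*

Set

$$G_n=1+D_h(z,x_n),\qquad F_n=G_n+D_h(x_n,x_{n-1}).$$

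Identity (2), followed by (5) with $(y,y^*)=(z,0)$, gives

$$\begin{aligned}F_n-G_{n-1}&=\langle\nabla h(x_n)-\nabla h(x_{n-1}),x_n-z\rangle\\ &\le\|r_n\|\,\|x_n-z\|+M\|s_n\|\,\|x_n-x_{n-1}\|+\|r_n\|\,\|s_n\| .\end{aligned} \tag{7}$$

If $t$ denotes either $\|x_n-z\|$ or $\|x_n-x_{n-1}\|$, then (1) shows that

$$F_n\ge1+\frac\alpha2t^2\ge\sqrt{2\alpha}\;t. \tag{8}$$

Since also $F_n\ge1$, the last member of (7) is at most $\varepsilon_nF_n$, where

$$\varepsilon_n=\frac{\|r_n\|+M\|s_n\|}{\sqrt{2\alpha}}+\|r_n\|\,\|s_n\|$$

is summable. Therefore

$$(1-\varepsilon_n)F_n\le G_{n-1}\le F_{n-1},\quad\forall\, n\ge2. \tag{9}$$

Choose $N\ge2$ such that $\varepsilon_n<1$ for $n\ge N$. The products $p_n=\prod_{k=N}^n(1-\varepsilon_k)$ have a positive limit, and by (9) the positive sequence $(p_nF_n)_{n\ge N}$ is nonincreasing. Hence $(F_n)$ has a finite limit.

The two outer members of (9) tend to this limit, so $(G_n)$ does too. Thus $(D_h(z,x_n))$ converges and $D_h(x_n,x_{n-1})=F_n-G_n\to0$. The two remaining assertions follow from (1).

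$\boxed{2}$ *If a subsequence of $(x_n)$ converges weakly to $z$, then $z$ solves* (P).

Let $y^*\in Ty$ and divide (5) by $\lambda_n$:

$$\Big\langle\frac{\nabla h(x_{n-1})-\nabla h(x_n)+r_n}{\lambda_n}-y^*,\;x_n-y+s_n\Big\rangle\ge0 .$$

The fraction has norm at most $(M\|x_n-x_{n-1}\|+\|r_n\|)/\lambda^*$, which tends to zero by $\boxed{1}$. Along the subsequence, the second factor converges weakly to $z-y$. Hence $\langle0-y^*,z-y\rangle\ge0$ whenever $y^*\in Ty$. Since $T$ is maximal monotone, $0\in Tz$.

$\boxed{3}$ *The whole sequence converges weakly.*

As $(x_n)$ is bounded, it suffices to show that any two weak subsequential limits $z_1$ and $z_2$ coincide. Both are solutions by $\boxed{2}$. So, by $\boxed{1}$, the quantity

$$\langle\nabla h(x_n),z_1-z_2\rangle=D_h(z_2,x_n)-D_h(z_1,x_n)+h(z_1)-h(z_2)$$

has a limit. Computing this limit along the two subsequences, by the weak continuity of $\nabla h$, we find

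$$\langle\nabla h(z_1),z_1-z_2\rangle=\langle\nabla h(z_2),z_1-z_2\rangle .$$

By (3), $z_1=z_2$. $\square$

**Corollary 5** (M. Brohe and P. Tossings [3, Theorem 19]). *Under the Convention, suppose that* (P) *has a solution, that $0<\frac M2\underline\lambda<\lambda^*\le\lambda_n$ for all $n\in\mathbb N^*$, and that*

$$\sum_{n=1}^{+\infty}\|e_n\|<+\infty,\qquad\sum_{n=1}^{+\infty}\lambda_n\,\delta_{\underline\lambda,\rho}(T^n,T)<+\infty,\quad\forall\,\rho\ge0 .$$

*Then every sequence generated by* (PPRh) *converges weakly to a solution of* (P)*, and $\|x_n-x_{n-1}\|\to0$.*

P r o o f. Apply Theorem 4 with $\mu=\underline\lambda$. Assumption (iii) holds because $\|J^{T^n}_\mu w-J^T_\mu w\|\le\delta_{\mu,\|w\|}(T^n,T)$. $\square$

**Remark 6.** The inequality $\frac M2\underline\lambda<\lambda^*$ has not been used. In [3], it comes from the comparison of the two variational metrics. Also, (iii) is automatic when $T^n=T$, so Theorem 4 contains the nonperturbed result [3, Theorem 16].

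**Remark 7.** Assumption (iii) is strictly weaker than its counterpart in Corollary 5. In $H=\ell^2$, take $T=0$, $\lambda_n=1$ and $T^n=\frac1nP_n$, where $P_n$ is the orthogonal projection onto the $n$-th coordinate axis. For any $\mu>0$,

$$\big\|J^{T^n}_\mu w-J^T_\mu w\big\|=\frac{\mu}{n+\mu}\,\|P_nw\| ,$$

which is summable for each $w$ by the Cauchy–Schwarz inequality. However, $\delta_{\mu,\rho}(T^n,T)=\mu\rho/(n+\mu)$ is not summable for any $\rho>0$.

**A. Appendix.**

P r o o f o f P r o p o s i t i o n 2. Being Lipschitz continuous, $\nabla h$ extends continuously to a map $g$ on $\overline S$, which is still $M$-Lipschitz and still satisfies (3). In particular, $g$ is injective.

In case (b), $g$ already maps $S$ onto $H$, so injectivity forces $\overline S=S$. Then $S$ is nonempty, open and closed, and $S=H$. Thus $D(T^n)\subset S$ in all three cases.

We conclude with the contraction argument of E. H. Zarantonello [17]. Put $t=\alpha/M^2$ and

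$$\Phi(u)=J^{T^n}_{t\lambda}\big(u-tg(u)+tg(x)\big),\quad u\in\overline S .$$

The map $\Phi$ takes its values in $D(T^n)\subset S$. Since the resolvent is nonexpansive, for all $a,b\in\overline S$ we have

$$\|\Phi(a)-\Phi(b)\|^2\le(1-2t\alpha+t^2M^2)\|a-b\|^2=\Big(1-\frac{\alpha^2}{M^2}\Big)\|a-b\|^2 .$$

By Banach's theorem, $\Phi$ has exactly one fixed point in $\overline S$, and this point lies in $S$. Finally, for $u\in S$, the equation $u=\Phi(u)$ is equivalent to $\nabla h(x)-\nabla h(u)\in\lambda T^nu$. $\square$

## REFERENCES

[1] H. Attouch. Variational Convergence for Functions and Operators. Pitman, Boston, 1984.

[2] H. H. Bauschke, J. M. Borwein, P. L. Combettes. Bregman monotone optimization algorithms. *SIAM J. Control Optim.* **42** (2003), 596–636.

[3] M. Brohe, P. Tossings. Perturbed proximal point algorithm with nonquadratic kernel. *Serdica Math. J.* **26** (2000), 177–206.

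[4] M. N. Bùi, P. L. Combettes. Bregman forward-backward operator splitting. *Set-Valued Var. Anal.* **29** (2021), 583–603; arXiv:1908.03878.

[5] G. Chen, M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* **3** (1993), 538–543.

[6] J. Eckstein. Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Math. Oper. Res.* **18** (1993), 202–226.

[7] J. Eckstein. Approximate iterations in Bregman-function-based proximal algorithms. *Math. Program.* **83** (1998), 113–123.

[8] A. Kaplan, R. Tichatschke. Proximal-based regularization methods and successive approximation of variational inequalities in Hilbert spaces. *Control Cybernet.* **31**, *3* (2002).

[9] B. Lemaire. Coupling optimization methods and variational convergence. In: Trends in Mathematical Optimization, Internat. Ser. Numer. Math., vol. **84**, Birkhäuser, Basel, 1988, 163–179.

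[10] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** (1962), 341–346.

[11] Q. V. Nguyen. Variable quasi-Bregman monotone sequences. arXiv:1505.04460, 2015.

[12] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **73** (1967), 591–597.

[13] B. Polyak. Introduction to Optimization. Optimization Software, New York, 1987.

[14] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* **14** (1976), 877–898.

[15] G. Salmon, V. H. Nguyen, J.-J. Strodiot. Coupling the auxiliary problem principle and epiconvergence theory to solve general variational inequalities. *J. Optim. Theory Appl.* **104** (2000), 629–657.

[16] P. Tossings. The perturbed proximal point algorithm and some of its applications. *Appl. Math. Optim.* **29** (1994), 125–159.

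[17] E. H. Zarantonello. Solving functional equations by contractive averaging. Technical Report 160, Mathematics Research Center, University of Wisconsin, Madison, 1960.
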